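# A Supermartingale Proof of Convergence for Online Robust PCA

Claude

*Autonomous unpublished manuscript*

## 1 Algorithm and Statement of Theorem 1

Let $z_1,z_2,\dots$ be independent copies of a bounded random vector $z\in\mathbb R^p$, and put $\Sigma=\mathbb E[zz^T]$. Fix $\lambda_1,\lambda_2>0$ and $1\le k\le p$. Unmarked norms are Euclidean or Frobenius. For a basis $L\in\mathbb R^{p\times k}$, define

$$q(z,L,r,e)=\tfrac12\|z-Lr-e\|^2+\tfrac{\lambda_1}{2}\|r\|^2+\lambda_2\|e\|_1,$$

$$\ell(z,L)=\min_{r,e}q(z,L,r,e),\qquad f(L)=\mathbb E\,\ell(z,L).$$

The OR-PCA algorithm of Feng, Xu & Yan (2013) seeks to minimize $f$. It is an online substitute for the batch problem

$$\min_{X,E}\ \tfrac12\|Z-X-E\|^2+\lambda_1\|X\|_*+\lambda_2\|E\|_1,\qquad Z=[z_1,\dots,z_n].\tag{1.1}$$

---

**Algorithm 1.1** OR-PCA

**Input:** $L_0,B_0\in\mathbb R^{p\times k}$ and a positive definite $A_0\in\mathbb R^{k\times k}$.

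**for** $t=1,2,\dots$ **do**

$$(r_t,e_t)\leftarrow\arg\min_{r,e}q(z_t,L_{t-1},r,e),$$

$$A_t\leftarrow A_{t-1}+r_tr_t^T,\qquad B_t\leftarrow B_{t-1}+(z_t-e_t)r_t^T,\qquad L_t\leftarrow B_tA_t^{-1}.$$

**end for**

---

Thus $L_t$ minimizes the surrogate

$$g_t(L)=\frac1t\Big(q_0(L)+\sum_{i=1}^tq(z_i,L,r_i,e_i)\Big),\qquad q_0(L)=\tfrac12\operatorname{Tr}(LA_0L^T)-\langle B_0,L\rangle .$$

Feng et al. use $A_0=\lambda_1I$ and $B_0=0$, which we call the *standard initialization*. As in their proofs, both minimizations are exact.

Their main theorem says that $L_t$ converges to a minimizer of $f$, provided $k$ is the rank of the minimizer and the basis has full rank. They first prove asymptotic stationarity (their Theorems 2–5), and then argue that a full-rank stationary point is optimal (their Theorem 6). That last step uses full rank of the limit. Accordingly, we call the basis *full rank in the limit* if its least singular value $\sigma_k(L_t)$ does not tend to $0$.

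**Theorem 1** [Convergence of OR-PCA] The following hold almost surely.

1) $f(L_t)$ and $g_t(L_t)$ converge to the same limit, and $\nabla f(L_t)\to0$.

2) If $f$ has a minimizer, then $L_t$ converges to a minimizer.

3) Let $\Sigma$ be nonsingular, and let $k$ be the rank of the optimal $X$ in (1.1) for all large $n$. If the basis is full rank in the limit, then $f(L_t)\to\inf f$. Moreover, the output $X=L_n[r_1,\dots,r_n]$, $E=[e_1,\dots,e_n]$ attains the optimal value of (1.1) up to $o(n)$.

**Scope.** The first claim gives the conclusions of Theorems 2, 4 and 5 of Feng et al., without their assumption of bounded iterates. The second contains their main theorem as stated. That statement is degenerate, however: we show that $f$ has a minimizer only if $z=0$ almost surely.

The natural repair takes the rank from the batch problem and asks for $f(L_t)\to\inf f$. The third claim proves this for nonsingular $\Sigma$, in which case the batch rank is $p$. **We do not prove global optimality for $k<p$, because it is false in general.** Section 8 gives a counterexample with uncorrupted rank-one data and the correct rank. We leave open whether full rank at each finite time would suffice in the third claim.

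**Earlier proofs.** Feng et al. follow Mairal et al. (2010). Their argument combines a perturbation theorem for optimal values, an active-set analysis, Fisk's quasi-martingale theorem, a Donsker bound, an $O(1/t)$ estimate on the steps, and a lemma on positive series. Versions of this scheme for related algorithms appear in Mairal (2013), Razaviyayn et al. (2013), Mardani et al. (2014), Shen et al. (2014) and Lyu (2022), with iterates in a compact set.

We need none of these ingredients. Instead of starting from the surrogate, we show that $f(L_t)+\kappa\operatorname{Tr}A_t^{-1}$ is a supermartingale for a suitable constant $\kappa$. Laws of large numbers without rates then suffice. The only probability facts we import are the textbook ones stated in Section 7.

Throughout, $C$ denotes a positive deterministic constant that does not depend on the time, the basis or the sample.

## 2 Proof of Lemma 1

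The function $q$ is strongly convex in $(r,e)$, so it has a unique minimizer. Write $(r,e)$ for the minimizer at $(z,L)$, and $u=z-Lr-e$ for the residual. The necessary and sufficient optimality conditions are

$$\lambda_1r=L^Tu,\qquad u\in\lambda_2\,\partial\|e\|_1.\tag{2.1}$$

The second says that $u$ is $z-Lr$ with each entry clipped to $[-\lambda_2,\lambda_2]$. Comparison with $(r,e)=(0,0)$ gives $\ell(z,L)\le\frac12\|z\|^2$. Hence

$$\ell(z,L),\ \|u\|,\ \|r\|,\ \|e\|,\ \|Lr\|\le C\qquad\text{for all }L.\tag{2.2}$$

Being unique and bounded, the minimizer is continuous in $(z,L)$.

**Lemma 1** [Quadratic approximation of $f$] The function $f$ is differentiable, $\nabla f(L)=-\mathbb E[ur^T]$, and for all $L$ and $\Delta$,

$$|f(L+\Delta)-f(L)-\langle\nabla f(L),\Delta\rangle|\le C\|\Delta\|^2 .$$

*Proof.* Let primes refer to $L'=L+\Delta$. Using $(r,e)$ as a candidate at $L'$ gives

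$$\ell(z,L')-\ell(z,L)\le-u^T\Delta r+\tfrac12\|\Delta r\|^2 .$$

For the reverse bound, convexity and (2.1) give

$$\tfrac12\|u'\|^2-\tfrac12\|u\|^2\ge u^T(u'-u),\qquad \lambda_2\|e'\|_1-\lambda_2\|e\|_1\ge u^T(e'-e).$$

The right sides add up to $u^T(Lr-L'r')=\lambda_1\|r\|^2-u^TL'r'$. Therefore

$$\ell(z,L')-\ell(z,L)\ge\tfrac{\lambda_1}2\big(\|r\|^2+\|r'\|^2\big)-u^TL'r'.\tag{2.3}$$

By (2.1), the right side of (2.3) equals

$$\tfrac{\lambda_1}2\|r'-r\|^2-u^T\Delta(r'-r)-u^T\Delta r\ \ge\ -u^T\Delta r-\tfrac1{2\lambda_1}\|\Delta^Tu\|^2 .$$

Apply (2.2) to both bounds and take expectations. $\square$

## 3 Proof of Theorem 2

**Theorem 2** [Convergence of $f$] For some constant $\kappa>0$, the process $V_t=f(L_t)+\kappa\operatorname{Tr}A_t^{-1}$, $t\ge1$, is a nonnegative supermartingale. Consequently, $f(L_t)$ converges almost surely.

The proof uses two known devices. One is the recursive least squares form of the update, as in Yang (1995) and Skretting & Engan (2010). The other replaces a decreasing preconditioner by its previous value at a telescoping cost, as Zhou et al. (2018) do for adaptive gradient methods.

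*Proof.* Let $t\ge2$ and $u_t=z_t-L_{t-1}r_t-e_t$. Since $B_{t-1}=L_{t-1}A_{t-1}$, we have $B_t=L_{t-1}A_t+u_tr_t^T$. Thus

$$L_t=L_{t-1}+u_tr_t^TA_t^{-1}.\tag{3.1}$$

By the Sherman–Morrison formula,

$$D_t:=A_{t-1}^{-1}-A_t^{-1}=\big(1+r_t^TA_{t-1}^{-1}r_t\big)\,(A_t^{-1}r_t)(A_t^{-1}r_t)^T .$$

Hence $\|D_t\|=\operatorname{Tr}D_t$ and $\|A_t^{-1}r_t\|^2\le\operatorname{Tr}D_t$. Put $G=\nabla f(L_{t-1})$. As $G$, $u_t$ and $r_t$ are uniformly bounded, Lemma 1 gives a constant $\kappa$ such that

$$\begin{aligned}f(L_t)-f(L_{t-1})&\le\big\langle G,\,u_tr_t^T(A_{t-1}^{-1}-D_t)\big\rangle+C\|u_t\|^2\|A_t^{-1}r_t\|^2\\&\le\big\langle G,\,u_tr_t^TA_{t-1}^{-1}\big\rangle+\kappa\operatorname{Tr}D_t .\end{aligned}$$

Given $\mathcal F_{t-1}=\sigma(z_1,\dots,z_{t-1})$, the matrices $G$ and $A_{t-1}$ are fixed, and $u_tr_t^T$ has mean $-G$. So

$$\mathbb E[V_t-V_{t-1}\mid\mathcal F_{t-1}]\le-\operatorname{Tr}\big(GA_{t-1}^{-1}G^T\big)\le0 .$$

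The bounded nonnegative supermartingale $V_t$ converges almost surely. The sequence $\operatorname{Tr}A_t^{-1}$ is positive and nonincreasing, so $f(L_t)$ converges too. $\square$

## 4 Proof of Theorem 3

**Theorem 3** [Asymptotic stationarity] Almost surely, $g_t(L_t)-f(L_t)\to0$ and $\nabla f(L_t)\to0$.

The idea that a nearly tight majorant has nearly the right gradient comes from Mairal et al. (2010) and Mairal (2013).

*Proof.* For $t\ge2$,

$$t\,g_t(L_t)\le t\,g_t(L_{t-1})=(t-1)g_{t-1}(L_{t-1})+\ell(z_t,L_{t-1}).$$

Hence $t\,g_t(L_t)\le g_1(L_1)+\sum_{i=2}^t\ell(z_i,L_{i-1})$. The terms $\ell(z_i,L_{i-1})-f(L_{i-1})$ are bounded martingale differences, so their averages tend to $0$. By Theorem 2, the averages of $f(L_{i-1})$ tend to $\lim f(L_t)$. Thus

$$\limsup_{t\to\infty}\,\big(g_t(L_t)-f(L_t)\big)\le0.\tag{4.1}$$

Next, $q(z_i,L,r_i,e_i)\ge\ell(z_i,L)$, and $q_0$ is bounded below. The uniform law of large numbers (Lemma 2) therefore gives $\varepsilon_t\to0$ such that $f\le g_t+\varepsilon_t$ everywhere. Also, $L_t$ minimizes the quadratic $g_t$, and $\|A_t\|\le Ct$. So

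$$g_t(L_t+\Delta)=g_t(L_t)+\tfrac1{2t}\operatorname{Tr}(\Delta A_t\Delta^T)\le g_t(L_t)+C\|\Delta\|^2 .$$

Together with Lemma 1, this yields, for one constant $C$ and all $\Delta$,

$$f(L_t)+\langle\nabla f(L_t),\Delta\rangle-C\|\Delta\|^2\le f(L_t+\Delta)\le g_t(L_t)+C\|\Delta\|^2+\varepsilon_t .$$

Choose $\Delta=\nabla f(L_t)/(4C)$. Then

$$0\le\frac{\|\nabla f(L_t)\|^2}{8C}\le g_t(L_t)-f(L_t)+\varepsilon_t .$$

Both assertions now follow from (4.1). $\square$

## 5 Proof of Theorem 4

**Theorem 4** [Optimality of a full-rank basis] If $L$ has rank $k$ and $\operatorname{range}L'\subseteq\operatorname{range}L$, then

$$f(L)-f(L')\le C\sqrt{\|\nabla f(L)\|/\sigma_k(L)} .$$

*Proof.* Let $P=LL^+$ be the orthogonal projection onto the range of $L$. By (2.3) and (2.2),

$$f(L)-f(L')\le\mathbb E[u^TL'r']=\mathbb E[(Pu)^TL'r']\le C\big(\mathbb E\|Pu\|^2\big)^{1/2}.$$

By (2.1), $\mathbb E[uu^T]L=-\lambda_1\nabla f(L)$. Hence

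$$\mathbb E\|Pu\|^2=-\lambda_1\operatorname{Tr}\big(\nabla f(L)L^+\big)\le\lambda_1\sqrt k\,\|\nabla f(L)\|/\sigma_k(L).\qquad\square$$

## 6 Proof of Theorem 1

**Proof of the first claim**

This is Theorems 2 and 3.

**Proof of the second claim**

At a minimizer $L$, we have $0=\langle\nabla f(L),L\rangle=-\lambda_1\mathbb E\|r\|^2$. So $r=0$ almost surely, and $f(L)=f(0)$. But $f\le f(0)$ everywhere, since $r=0$ is always a candidate. Thus $f$ is constant, and every $L$ is a minimizer.

It follows that for each $L$, almost surely, $r=0$, $u$ is the clipping of $z$, and $L^Tu=0$. This forces $z=0$ almost surely. Then $L_t=B_0A_0^{-1}$ for all $t\ge1$, and this matrix is a minimizer.

**Proof of the third claim**

By Lemma 3, $k=p$. Take a subsequence along which $\sigma_p(L_t)$ is bounded away from $0$. Along it, Theorem 4 applies to every $L'$, so Theorem 3 gives $f(L_t)\to\inf f$. By Theorem 2, the whole sequence has this limit.

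For the batch assertion, note that $\ell(z,cI)\le\lambda_1\|z\|^2/(2c^2)$. Hence $\inf f=0$ and $g_n(L_n)\to0$. Since $q_0$ is a strongly convex quadratic, both $\|L_n\|^2$ and $\sum_{i\le n}q(z_i,L_n,r_i,e_i)$ are $o(n)$. The inequality $\|LR\|_*\le\frac12(\|L\|^2+\|R\|^2)$ now shows that the output has value $o(n)$ in (1.1). The optimal value is nonnegative. $\square$

## 7 Technical Lemmas

Besides the strong law of large numbers, we use two facts from Williams (1991). A nonnegative supermartingale converges almost surely to a finite limit. If $\xi_i$ are uniformly bounded martingale differences, then $t^{-1}\sum_{i\le t}\xi_i\to0$ almost surely.

**Lemma 2** [Uniform law of large numbers] Almost surely,

$$\sup_{L\in\mathbb R^{p\times k}}\Big|\frac1t\sum_{i=1}^t\ell(z_i,L)-f(L)\Big|\to0 .$$

*Proof.* This is the classical argument for equicontinuous families. Absorbing $z'-z$ into $e$ shows that $|\ell(z,L)-\ell(z',L)|\le\lambda_2\|z-z'\|_1$ for every $L$. Partition the support of $z$ into finitely many Borel cells of $\ell_1$-diameter at most $\delta$. Let $\pi_j$ and $\hat\pi_{j,t}$ be their probabilities and empirical frequencies. By (2.2), the supremum is at most $2\lambda_2\delta+C\sum_j|\hat\pi_{j,t}-\pi_j|$. The sum tends to $0$ almost surely. Take $\delta=1,\frac12,\frac13,\dots$ $\square$

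The next lemma serves only to identify the rank in the third claim.

**Lemma 3** [Rank of the batch solution] Almost surely, for all large $n$, problem (1.1) has a unique solution, and its component $X$ has rank $d=\operatorname{rank}\Sigma$.

*Proof.* Almost surely, all samples lie in the range of $\Sigma$, and $ZZ^T/n\to\Sigma$. So the thin SVD $Z=UDV^T$ eventually has exactly $d$ singular values, all of order $\sqrt n$. Put $X=U(D-\lambda_1I)V^T$. For large $n$ this has rank $d$, and

$$Y:=Z-X=\lambda_1UV^T=\lambda_1UD^{-1}U^TZ$$

belongs to $\lambda_1\partial\|X\|_*$. The entries of $Y$ are $O(n^{-1/2})$, so eventually they lie in $(-\lambda_2,\lambda_2)$. Hence $(X,0)$ is optimal.

By strict convexity in the residual, every solution has residual $Y$. The condition $Y\in\lambda_2\partial\|E\|_1$ then forces $E=0$, which gives uniqueness. $\square$

## 8 Examples and Counterexamples

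This section is not needed for Theorem 1. It shows that the third claim is not vacuous, and that its hypotheses on $\Sigma$ and $k$ cannot be dropped. We use the following consequence of (3.1) and (2.1):

$$\|L_t\|^2-\|L_{t-1}\|^2=2\lambda_1r_t^TA_t^{-1}r_t+\|L_t-L_{t-1}\|^2\ge0 .\tag{8.1}$$

It holds for $t\ge2$, and also for $t=1$ when $B_0=L_0A_0$. In particular, for $k=1$ the basis is full rank in the limit whenever $L_1\ne0$.

**The third claim is not vacuous.** Let $z$ be supported on the coordinate axes with $\Sigma$ nonsingular, and take $L_0=A_0=B_0=I$. All three matrices stay diagonal, and each step changes at most one entry of $L_t$. By (8.1), $\sigma_p(L_t)\ge1$, so $f(L_t)\to0$. Since $f$ is continuous and positive, $\|L_t\|\to\infty$.

The same divergence occurs under the standard initialization for $p=1$ and $z=L_0=1$. So the assumption of bounded iterates fails already in this case. Nor could the published theorem be repaired by adding $\frac{\lambda_1}2\|L\|^2$ to $f$, since these iterates converge to no matrix at all.

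**Why we allow a general initialization.** Under the standard initialization with exact updates, induction using (2.1) shows that every $r_t$, and every row of $L_t$ for $t\ge1$, is a multiple of $r_1$. Full rank is then impossible for $k\ge2$.

**The hypothesis on $k$ is needed.** Take $p=2$, $k=1$, $\lambda_2=2$, the standard initialization and $L_0=(0,1)^T$. Let $z$ be $(2,0)^T$ or $(0,1)^T$ with equal probability. If $z_1=(0,1)^T$, every $L_t$ is a nonzero multiple of $L_0$, so $f(L_t)\ge1$. Large multiples of $(1,0)^T$ show that $\inf f\le1/4$.

**The hypothesis on $\Sigma$ is needed.** The proof of Theorem 6 of Feng et al. uses, in its equation (8.7), a spectral bound $\|W\|_2\le1$ on the residual that it does not establish. Mardani et al. (2014) state the corresponding bound as an explicit condition for optimality. The next result shows that the correct rank and a full-rank basis do not suffice.

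**Proposition 1** [Failure on rank-one data] There are a bounded distribution with $\operatorname{rank}\Sigma=k=1$, parameters $\lambda_1,\lambda_2$ and a basis $L_0$ with the following property. Under the standard initialization, with positive probability, the basis is full rank in the limit and $f(L_t)\ge1/42$ for all $t$, although $\inf f=0$.

*Proof.* Let $m$ be large, $p=m+1$, $\lambda_1=1/m$, $\lambda_2=1$ and $\eta=1/30$. Write $[x;y]=(mx,y,\dots,y)^T\in\mathbb R^p$. A sample is *large*, $z=[m;1]$, with probability $1/21$. Otherwise it is *small*, $z=\eta[1;1/m]$. These vectors are parallel, so $\operatorname{rank}\Sigma=1$ and $\inf f=0$.

Take $L_0=[1;-2]$, which lies in the convex cone

$$K=\{[a;-b]:\ b>0,\ 1/5\le a/b\le1/2\}.$$

Every multiple of a vector in $K$ has a nonpositive entry, while all entries of the large sample are at least $1$. So that sample has loss at least $1/2$, and $f\ge1/42$ on $K$. By (8.1), it suffices to keep $L_t$ in $K$ forever with positive probability.

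*One step.* Let $L=[a;-b]\in K$ with $a\ge1/2$. Put

$$\theta=a/b,\qquad \varphi=\theta(1-\theta)\in[4/25,\,1/4],\qquad w=m/\|L\|=(1+o(1))/a .$$

Here and below, $o(1)$ refers to $m\to\infty$ and is uniform in such $L$.

For the large sample, (2.1) holds with $r=(a-b)/(b^2+m^{-2})$ and $u=(1,1+br,\dots,1+br)^T$. Thus $ar=-\varphi+o(1)$ and $z-e=[ar+1/m;1]$.

For the small sample, put $r=L^Tz/(\|L\|^2+\lambda_1)$. Then $ar=\eta-\eta/(m\theta^2)+O(m^{-2})$. The first entry of $z-Lr$ is $\eta/\theta^2+o(1)$, and the others are $\eta/\theta+o(1)$. All lie in $(0,1)$, so (2.1) holds with $e=0$.

The increment of $B_t$ is therefore

$$(z-e)r=\begin{cases}w\,[\varphi^2+o(1);\,-\varphi+o(1)]&\text{for a large sample,}\\ w\,[\eta^2+o(1);\,o(1)]&\text{for a small sample.}\end{cases}\tag{8.2}$$

*An event of positive probability.* Let $n_t$ and $s_t$ count the large and small samples up to time $t$. Consider the event that $z_1$ is large and, for all $t$,

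$$s_t\le30n_t,\qquad\text{and}\qquad s_t\ge10n_t\ \text{ whenever }n_t\ge2 .$$

The random walks $30n_t-s_t$ and $s_t-10n_t$ have positive drift. So for some integer $N\ge1$, both stay above $-N$ with positive probability. Precede such a path by $N$ blocks, each consisting of one large sample followed by twenty small ones. These blocks respect the constraints and leave both walks at $10N$. Hence the event has positive probability.

*Induction on this event.* By (8.2), $L_1=[1+o(1);-4+o(1)]$. Set $w_i=m/\|L_{i-1}\|$ for $i\ge2$, and $w_1=w_2=1+o(1)$. The weights $w_i$ are nonincreasing by (8.1).

Suppose $L_0,\dots,L_{t-1}$ lie in $K$ and have $a\ge1/2$. Then $B_t=\sum_{i\le t}w_i[x_i;-y_i]$, with the brackets given by (8.2). For each $j\le t$, we have $\sum_{i\le j}y_i>0$ and

$$\frac{\sum_{i\le j}x_i}{\sum_{i\le j}y_i}=\frac{\sum\varphi_i^2+\eta^2s_j}{\sum\varphi_i}+o(1).$$

The sums on the right run over the large samples up to time $j$. The error is uniform in $j$ and $t$, because $j\le31n_j$.

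The fraction on the right is at most $\frac14+\frac{25}4\cdot30\eta^2=\frac{11}{24}<\frac12$. If $n_j=1$, it is at least $\varphi_1=\frac14$. Otherwise it is at least $\frac4{25}+40\eta^2=\frac{46}{225}>\frac15$. So, for a fixed large $m$, every partial sum $S_j=\sum_{i\le j}[x_i;-y_i]$ lies in $K$. Summation by parts gives

$$B_t=w_tS_t+\sum_{j<t}(w_j-w_{j+1})S_j\in K .$$

Hence $L_t=B_t/A_t\in K$. Finally, $\|L_t\|\ge\|L_1\|=(1+o(1))m$ gives $a\ge1/2$ at time $t$, which completes the induction. $\square$
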